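\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[top=1.2in, bottom=1.2in, left=1.2in, right=1.2in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}_0}

\begin{document}

\title{\textbf{Null Model Selection in Multi-Layer Networks\\ with Unknown Communities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Community detection in a multi-layer network requires a null model for the degrees. Either each node has one degree parameter shared by all layers, or it has a separate parameter in each layer. We determine when the data can decide between the two if the communities are unknown. With $N$ nodes, $M$ layers, $K$ communities and total degree $D$, the smallest detectable departure of the degrees from every shared degree blockmodel has order $D^{-1/2}\{(M/N)^{1/4}+N^{-1/(4K)}\}$. The second term is the cost of not knowing the communities. For two symmetric communities and arbitrary bounded degree parameters, the selection problem has a sharp transition at the Kesten-Stigum threshold. Above it, one test attains the rate $N^{-1/4}$ of an oracle that knows the communities, although they cannot be estimated consistently. Below it, there are departures of constant size that no test detects consistently. Finally, we show that extra communities can replace independent degrees entirely, and we find the order of the number needed. At bounded degree it is $(\log N/\log\log N)^{M-1}$.
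\end{abstract}

\section{Introduction}

A multi-layer network records several types of relations on one set of nodes. Modularity and likelihood methods find communities in such a network by comparing it with a null model that accounts for the degrees. Variation in degree that the null model leaves out tends to be reported as community structure \citep{kn11}, so the choice of null model matters.

\citet{pc22} identified the two basic choices. In a shared degree (SD) model a node has the same degree parameter in all layers. In an independent degree (ID) model it has one for each layer. Later work is divided along the same line: \citet{bc20} assume shared degrees and allow very sparse layers, while \citet{ala22} allow independent degrees and need a sufficiently strong signal in each layer. Paul and Chen proposed to choose between the two from the observed degrees, before looking for communities. For this they gave a bootstrap likelihood ratio test in the spirit of \citet{yan14}. \citet{yao26} recently proposed an empirical likelihood test for common degree parameters in rank-one layers.

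Both tests have a null hypothesis without communities. In the shared degree blockmodel, however, different communities may favor different layers. That null hypothesis is then false even though degrees are shared, so rejecting it does not show that independent degrees are needed. The relevant question is whether degrees are shared \emph{within the unknown communities}. One cannot simply substitute estimated communities, because at bounded degree every estimator misclassifies a positive fraction of the nodes. Goodness-of-fit tests for degree corrected blockmodels, such as that of \citet{za23}, rely on growing degrees. To our knowledge, neither a test valid at bounded degree nor a lower bound specific to unknown communities has been available for this problem.

This paper makes three contributions.
\begin{itemize}
\item We find the minimax rate for detecting that no shared degree model with $K$ communities explains the degrees (Theorem 1). For a fixed number of layers and bounded degrees, a departure of size $\epsilon$ needs order $\epsilon^{-4}$ nodes if the communities are known, and order $\epsilon^{-4K}$ nodes if they are not.
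\item For two symmetric communities, we show that the edges remove this cost above the threshold for detecting the communities, and do not remove it below (Theorem 2). The best selection procedure therefore looks for communities first and chooses the null model second.
\item We find the order of the number of communities at which the SD and ID families become statistically indistinguishable (Theorem 3).
\end{itemize}

Section 2 defines the problem and our basic statistic. Sections 3, 4 and 5 present the three results and compare each with the closest earlier work. Section 6 discusses limitations. All proofs are in the Appendix.

\section{Multi-layer null models with unknown communities}

We use the Poisson models of \citet[Section 4]{pc22}. In layer $m$ the number of edges between nodes $i\neq j$ is $Poisson(P^{(m)}_{ij})$, and the number of loops at $i$ is $Poisson(P_{ii}^{(m)}/2)$. All counts are independent. The expected degrees are $\kappa_i^{(m)}=\sum_jP^{(m)}_{ij}$ and $\kappa_i=\sum_m\kappa_i^{(m)}$. We write $\|\cdot\|$ for the Euclidean or operator norm, and ``whp'' for ``with probability tending to one as $N\to\infty$''. The letters $c$ and $C$ denote positive constants that depend only on the quantities declared fixed.

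\subsection{Shared and independent degrees}

Given labels $z_i\in\{1,\ldots,K\}$, the two blockmodels are
\begin{equation}
\text{ID:}\quad P_{ij}^{(m)}=\theta_i^{(m)}\theta_j^{(m)}\pi^{(m)}_{z_iz_j},
\qquad\qquad
\text{SD:}\quad P_{ij}^{(m)}=\theta_i\theta_j\pi^{(m)}_{z_iz_j}.
\end{equation}
Paul and Chen call them DC-MLSBM and SD-MLSBM. With $K=1$ they are the two expected degree null models. Our null hypothesis $\Hn(K)$ is the set of all SD models with at most $K$ communities, with $z$, $\theta$ and $\pi$ unknown.

The \emph{profile} of node $i$ is the probability vector $\beta_i=(\kappa_i^{(m)}/\kappa_i)_{m\le M}$. An ID model is an SD model with the same labels exactly when the profile is constant on each community. We therefore measure departure from shared degrees by
\begin{equation}
\delta_K=\min_{\mu_1,\ldots,\mu_K\in\R^M}\ \frac1N\sum_{i=1}^N\min_{k\le K}\|\beta_i-\mu_k\|_1 .
\label{delta}
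\end{equation}
Up to a constant factor, this is the average fraction of a node's expected degree that must move between layers to leave only $K$ profiles. It vanishes on $\Hn(K)$.

\subsection{A statistic that does not use the communities}

Give each edge to one of its two ends at random. If an edge $\{i,j\}$ of layer $m$ goes to $i$, then $i$ records the \emph{mark} $(m,j)$. By Poisson thinning, the nodes now hold independent samples. Node $i$ has $Poisson(\kappa_i/2)$ marks, drawn independently from the law $P_{ij}^{(m)}/\kappa_i$. Under $\Hn(K)$ this law depends on $i$ only through $z_i$. Hence the mean of any fixed function of a fixed number of marks takes at most $K$ values across the nodes.

Suppose that each node $i$ in a set $V$ has produced $4K$ independent, identically distributed vectors $Y_i^{k,a}\in\R^p$, for $k\le K$ and $a\le4$, with mean $y_i$. For centers $\mu=(\mu_1,\ldots,\mu_K)$ in $\R^p$, define
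\begin{equation}
T(\mu)=\frac1N\sum_{i\in V}\prod_{k=1}^K
\frac{\langle Y_i^{k,1}-\mu_k,\ Y_i^{k,2}-\mu_k\rangle}{(1+\|Y_i^{k,3}-\mu_k\|)(1+\|Y_i^{k,4}-\mu_k\|)} .
\label{T}
\end{equation}
The product of the numerators is unbiased for $\prod_k\|y_i-\mu_k\|^2$. This is the polynomial behind the moment criterion of \citet{lindsay89} for the order of a mixture. The denominators control the fluctuations uniformly in $\mu$, however far apart the centers are. The mean of $T(\mu)$ is zero if every $y_i$ is a center and is positive otherwise, so a large value of $\inf_\mu T(\mu)$ is evidence against $\Hn(K)$.

\section{Selection from the degrees alone}

Our first test uses only the layers of the marks. Let $D$ be a lower bound on the expected degrees, and put $J=4K+5$ and $t=\lceil D/(8J)\rceil$. Let $V$ be the set of nodes with at least $Jt$ marks. For $i\in V$ form $J$ batches of $t$ marks. Let $Y_i^{(a)}\in\R^M$ be the vector of layer counts in batch $a$, multiplied by $\sqrt{M/t}$.
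\begin{enumerate}
\item Let $\Pi$ project on the top $\min(K,M)$ eigenvectors of the symmetric part of $\sum_{i\in V}Y_i^{(1)}Y_i^{(2)\top}$.
\item Compute the residual $T_{res}=N^{-1}\sum_{i\in V}\langle Y_i^{(3)},(I-\Pi)Y_i^{(4)}\rangle$.
\item Put $s=N^{1/(4K)}$. For centers in the range of $\Pi$, let
$T_{out}(\mu)=N^{-1}\sum_{i\in V}(\min_k\|\Pi Y_i^{(5)}-\mu_k\|-s)_+$,
and compute $T(\mu)$ from the projections of the remaining $4K$ batches.
\item For a constant $C_0$, accept if $T_{res}\le C_0\sqrt{M/N}$ and some $\mu$ has both $T(\mu)\le C_0/\sqrt N$ and $T_{out}(\mu)\le C_0/s$. Otherwise reject.
\end{enumerate}
The test needs one eigendecomposition and a search over at most $K^2$ real variables.

Let $\mathcal P$ be the class of all mean arrays $P$ with $\kappa_i\ge D$ and $\beta_{im}\le\rho/M$ for all $i$ and $m$. The second condition is no restriction when $M\le\rho$.

\begin{thm}
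Fix $K\ge1$, $\rho\ge2$ and $\alpha\in(0,1/3)$. Let $N$ be sufficiently large, $2\le M\le N/\log^6N$ and $D\ge1/\rho$. Put
\[
r_N=\frac1{\sqrt D}\left\{\left(\frac MN\right)^{1/4}+N^{-1/(4K)}\right\}.
\]
\begin{enumerate}[(a)]
\item For a suitable $C_0$, the test above has level $\alpha$ on $\Hn(K)\cap\mathcal P$. It has power at least $1-\alpha$ at every $P\in\mathcal P$ with $\delta_K\ge Cr_N$.
\item Every test with level $\alpha$ on $\Hn(K)\cap\mathcal P$, even one that uses the whole network, has power at most $2\alpha$ at some ID expected degree model in $\mathcal P$ with $\delta_K\ge cr_N$.
\end{enumerate}
\end{thm}

No assumption is made on the sizes or separation of the communities, or on the block matrices. If the communities were known, the test with $K=1$ could be run inside each of them, giving the rate $D^{-1/2}(M/N)^{1/4}$. Not knowing them costs more than a constant factor exactly when $M=o(N^{1-1/K})$.

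For $K=1$ the problem is that of testing equality of many multinomials, where optimal rates are known \citep{dk16,ckt24}. For $K\ge2$ the closest results concern estimation in a correctly specified mixture. There the rate is $N^{-1/(4K-2)}$ in one dimension \citep{hk18,wy20}, and $(M/N)^{1/4}+N^{-1/(4K-2)}$ for Gaussian mixtures with bounded means in dimension $M$ \citep{dwyz23}. We borrow from these papers the use of moment matching for lower bounds and of projection before taking high moments. In our problem the alternative is arbitrary, the centers may be arbitrarily far apart on the scale of the noise, and a node may have no edges in most layers.

\section{Selection from the edges: a sharp threshold}

Theorem 1 leaves two difficulties. The rate is slow, and $\delta_K$ does not see an ID model whose profiles take $K$ values along a partition unrelated to its communities. We now show when the edges resolve both.

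Let $z_1,\ldots,z_N$ be independent uniform signs. Given $z$, let
\begin{equation}
P_{ij}^{(m)}=\frac{d_m}{N}\,\theta_i^{(m)}\theta_j^{(m)}(1+\lambda_mz_iz_j),
\label{two}
\end{equation}
where $d_m,\theta_i^{(m)}\in[1/\rho,\rho]$, $\sum_i\theta_i^{(m)}=N$ and $|\lambda_m|\le1$. The array $\theta$ is nonrandom and otherwise arbitrary, and each layer may be assortative or disassortative. In this section $\delta_1$ and $\delta_2$ are computed from the profiles $\bar\beta_i\propto(d_m\theta_i^{(m)})_{m\le M}$. Degrees are shared exactly when $\delta_1=0$. Let $\Lambda$ be the largest eigenvalue of $H/N$, where
\begin{equation}
H_{ij}=\sum_md_m\lambda_m^2\,\theta_i^{(m)}\theta_j^{(m)} .
\end{equation}
The matrix $H$ has rank at most $M$. For $\theta\equiv1$ we have $\Lambda=\sum_md_m\lambda_m^2$.

Our second test uses part of the edges to compute a pilot labeling $\hat z$ with a bounded number of classes. On the remaining edges it replaces each mark $(m,j)$ by $(m,\hat z_j)$. It computes (\ref{T}) with $K=2$ from the indicator vectors of single marks, and rejects if $\inf_\mu T(\mu)>C_0/\sqrt N$. Grouping neighbors by an estimated label follows \citet{za23}. Because we never group the nodes $i$ themselves by $\hat z$, the test is valid whatever errors the pilot makes.

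\begin{thm}
Fix $M\ge2$, $\rho\ge2$ and $\alpha\in(0,1/3)$, and consider the model (\ref{two}).
\begin{enumerate}[(a)]
\item There is a test, depending only on $N,M,\rho,\alpha$, with level $\alpha$ on all of $\Hn(2)$. For sufficiently large $N$, its power is at least $1-\alpha$ whenever $\Lambda\ge1+1/\rho$ and $\delta_1\ge CN^{-1/4}$.
\item If $\Lambda<1$ and $\delta_2=0$, then every test with level $\alpha$ on $\Hn(2)$ has power at most $(1-\Lambda)^{-M/4}\sqrt\alpha$, however large $\delta_1$ is.
\item Fix also $d$ and $\lambda$, put $\Lambda_0=\sum_md_m\lambda_m^2$, and take any sequence of tests with level $\alpha$ on $\Hn(2)$. If $\epsilon_N=o(N^{-1/4})$, there are arrays $\theta$ with $\Lambda\to\Lambda_0$ and $\delta_1\ge\epsilon_N$ at which the power is at most $\alpha+o(1)$. This holds even if the tests are given $z$. If $\Lambda_0<1$ and $\epsilon_N=o(N^{-1/8})$, there are arrays with $\Lambda\to\Lambda_0$ and $\delta_2\ge\epsilon_N$ at which the power is at most $(1-\Lambda_0)^{-M/4}\sqrt\alpha+o(1)$.
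\end{enumerate}
\end{thm}

Since $\rho$ is arbitrary, the transition is at $\Lambda=1$. Above it the unknown communities cost only a constant factor, even when the best labeling is barely better than a random guess. Below it the alternatives in (b) cannot be detected with both error probabilities tending to zero. Those that are visible in the degrees need size $N^{-1/8}$, the rate of Theorem 1.

The condition $\Lambda>1$ is the Kesten-Stigum condition for (\ref{two}). Its role in finding communities is known for one layer \citep{mns15,massoulie14}, with degree correction \citep{glm18}, and for weighted and multi-layer graphs \citep{sm22,cns22}. The new statement is that it also governs the choice of null model. Our pilot adapts the self-avoiding walk argument of \citet{hs17}. Since the $MN$ degree parameters cannot be estimated consistently, we center each step of the walk with its own independent estimate of them.

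\section{Replacing independent degrees by communities}

The rate in Theorem 1 deteriorates as $K$ grows. We now ask how large $K$ must be for the distinction between SD and ID to disappear.

Consider labels $z$ with $K_0$ communities, each of size at least $N/\rho$, and arbitrary activities $s_i\in[D,\rho D]$. Let $G_1,\ldots,G_{K_0}$ be distributions on the probability simplex of $\R^M$ whose means have positive coordinates. Draw $b_i\sim G_{z_i}$ independently, and put
\begin{equation}
w_i^{(m)}=s_ib_{im},\qquad S_q^{(m)}=\sum_{i:z_i=q}w_i^{(m)},\qquad \theta_i^{(m)}=w_i^{(m)}/S_{z_i}^{(m)} .
\label{random}
\end{equation}
Let $\pi^{(m)}$ be any nonnegative symmetric matrices with $\sum_l\pi_{ql}^{(m)}=\E S_q^{(m)}$. Write $\mathbb P_G$ for the law of the resulting ID network, averaged over the $b_i$. Define $\ell$ by
\begin{equation}
\ell\log(1+\ell/D)=\log N .
\end{equation}
Then $\ell\sim\log N/\log\log N$ for fixed $D$, and $\ell$ has order $\sqrt{D\log N}$ for $D\ge\log N$.

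\begin{thm}
Fix $M\ge2$, $K_0$, $\rho$ and $G_1,\ldots,G_{K_0}$, and let $1\le D\le N^{1/(4M)}$. Let $\Hn'(K)$ consist of the models in $\Hn(K)$ with $\max_i\kappa_i\le2\rho D$.
\begin{enumerate}[(a)]
\item If $K\ge C\ell^{M-1}$, then $\mathbb P_G$ is within total variation distance $o(1)$ of a mixture of models in $\Hn'(K)$. Hence no test of $\Hn'(K)$ has power exceeding its level by more than $o(1)$.
\item If the $G_q$ have bounded densities and $K\le c\ell^{M-1}$, there is a test of $\Hn'(K)$ whose level tends to $0$ and whose power at $\mathbb P_G$ tends to $1$.
\end{enumerate}
\end{thm}

Part (a) concerns the whole network, and it holds however strong the $K_0$ true communities are. The closest results are on approximating Gaussian mixtures by finite ones \citep{pw20,mwy25} and on estimating a binomial mixing distribution \citep{vkvk19}. We use their method of polynomial approximation.

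\section{Discussions, Limitations, and Conclusions}

The null model and the communities cannot in general be treated separately. Choosing the null model from the degrees alone is possible for fixed $K$, at a cost that grows with $K$. In the two-community model, a weakly informative labeling removes this cost. If the number of communities is unrestricted, the choice cannot be made by testing: a two-layer network of bounded degree drawn from (\ref{random}) is explained equally well by shared degrees and order $\log N/\log\log N$ communities.

\subsection*{Limitations}
We use Poisson edge counts throughout, and our sample splitting does not carry over directly to Bernoulli edges. The constants in Theorem 1 depend on $K$, and we have not found the sharp rate for slowly growing $K$. Theorem 2 treats two symmetric communities and leaves out $\Lambda=1$. Its pilot, computed directly, takes time $N^{O(\log N)}$. Our tests are designed to establish rates and thresholds, and their constants have not been tuned for small networks.

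\section{Appendix}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:T}
In (\ref{T}), let $V$ be fixed, let the nodes be independent, and suppose $\E\|Y_i^{k,a}-y_i\|^2\le\sigma^2$. Then
$\E\sup_\mu|T(\mu)-\E T(\mu)|\le C/\sqrt N$, where $C$ depends only on $K,p,\sigma$. Moreover $\E T(\mu)=0$ if every $y_i$ is a center, and in general
\[
\E T(\mu)\ge\frac{(2+\sigma)^{-2K}}N\sum_{i\in V}\prod_{k}\min(1,\|y_i-\mu_k\|)^2 .
\]
\end{lem}

\begin{proof}
The $k$th factor of node $i$ has mean $\|y_i-\mu_k\|^2\{\E(1+\|Y_i^{k,3}-\mu_k\|)^{-1}\}^2$. By Jensen's inequality the term in braces is at least $(1+\sigma+\|y_i-\mu_k\|)^{-1}$. This gives the claims about the mean.

Since $\|Y-\mu_k\|/(1+\|Y'-\mu_k\|)\le1+\|Y-Y'\|$, the summands have the envelope
\[
F_i=\prod_k(1+\|Y_i^{k,1}-Y_i^{k,3}\|)(1+\|Y_i^{k,2}-Y_i^{k,4}\|),\qquad \E F_i^2\le(1+2\sigma)^{4K}.
\]
Their subgraphs form one semi-algebraic family indexed by $\mu$, so they are a VC class whose dimension depends only on $K$ and $p$ \citep{sy89}. Symmetrization, chaining and the uniform entropy bound for VC classes \citep[Lemma 2.3.6, Corollary 2.2.8, Theorem 2.6.7]{vw96} bound the expected supremum by $CN^{-1}(\sum_i\E F_i^2)^{1/2}$. These steps need only independence across nodes.
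\end{proof}

Write $\delta_K(V)$ for (\ref{delta}) with the sum restricted to $V$, still divided by $N$.

\begin{lem}\label{lem:dist}
(i) If $V'$ contains each node of $V$ independently with probability at least $p_0$, then $\delta_K(V')\ge p_0\delta_K(V)/4$ with probability at least $1-N^K\exp\{-p_0N\delta_K(V)/16\}$.

(ii) Let $K\le\sqrt N$. If the $\beta_i$ are independent and each falls in any given $\ell_1$ ball of radius $r$ with probability at most $1/(4K)$, then $\delta_K\ge r/4$ whp.
\end{lem}

\begin{proof}
Moving each center to the nearest $\beta_j$ at most doubles its distance to every $\beta_i$. So, losing a factor 2, we may restrict to the $N^K$ choices of centers among the $\beta_j$. For (i), apply the Chernoff bound to each choice, noting that the distances lie in $[0,2]$. For (ii), Chernoff and union bounds show that whp no ball of radius $r$ about a $\beta_j$ contains more than $N/(2K)$ profiles. Any $K$ such balls then miss half of the nodes.
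\end{proof}

The next lemma reduces lower bounds for networks to lower bounds for tables with independent rows.

\begin{lem}\label{lem:red}
Fix $z$ and matrices $\pi^{(m)}$ with row sums $e_q^{(m)}$. For a nonnegative array $w$, define $S_q^{(m)}$ and $\theta$ as in (\ref{random}), and let $P(w)$ be the resulting ID model. Let $X_i^{(m)}\sim Poisson(4w_i^{(m)})$ be independent. There is a randomized map, not depending on $w$, that sends $X$ to a network with the following property. If $S_q^{(m)}\ge e_q^{(m)}/2$ for all $q$ and $m$, its law is within total variation distance $2\sum_{q,m}\exp(-ce_q^{(m)})$ of the law under $P(w)$.
\end{lem}

\begin{proof}
Under $P(w)$, layer $m$ has $Poisson(\pi_{ql}^{(m)})$ edges between communities $q\ne l$ and $Poisson(\pi_{qq}^{(m)}/2)$ edges inside $q$. Given these counts, the ends in $q$ are independent draws from $(\theta_i^{(m)})_{z_i=q}$. The counts can be generated without knowing $w$, and they call for a number of draws with mean $e_q^{(m)}$. List each node $i$ of $q$ exactly $X_i^{(m)}$ times, in random order. This supplies $Poisson(4S_q^{(m)})$ independent draws, a number with mean at least $2e_q^{(m)}$. By Chernoff bounds, the supply falls short with probability at most $2\exp(-ce_q^{(m)})$.
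\end{proof}

\begin{lem}\label{lem:mom}
Let $b$ be a probability vector, let $v\in[-1,1]^M$ satisfy $\sum_mb_mv_m=0$, and let $0\le\epsilon\le1/2$. Given $u$, let $X_m\sim Poisson(nb_m(1+\epsilon uv_m))$ independently. Let $Q_1$ be the law of $X$ when $u$ is uniform on $[-1,1]$, and $Q_0$ its law when $u$ follows the $K$-point Gauss quadrature of that distribution. Then $\chi^2(Q_1,Q_0)\le4e^{2h}h^{2K}$, where $h=2n\epsilon^2$.
\end{lem}

\begin{proof}
Take expectations under $u=0$, and put $|X|=\sum_mX_m$. The likelihood ratio at $u$ is $L_u=\prod_m(1+\epsilon uv_m)^{X_m}$. The quadrature has mean zero, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. By Jensen's inequality, the likelihood ratio of $Q_0$ is therefore at least $e^{-\epsilon^2|X|}$. Also
\[
\E\big[L_uL_{u'}e^{\epsilon^2|X|}\big]=\exp\{n(e^{\epsilon^2}-1)+h'uu'\},\qquad h'=ne^{\epsilon^2}\epsilon^2\sum_mb_mv_m^2\le h .
\]
Integrate in $u$ and $u'$ against the difference of the two distributions. Their moments agree up to order $2K-1$, so $\chi^2\le e^h\sum_{j\ge2K}4h^j/j!\le4e^{2h}h^{2K}$.
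\end{proof}

By Pinsker's inequality, tables with $N$ independent rows from $Q_1$ and from $Q_0$ are within total variation distance $\{N\chi^2(Q_1,Q_0)\}^{1/2}$.

\subsection{Proof of Theorem 1}

\begin{proof}[Proof of (a)]
Condition on $V$ and write $Y_i^{(a)}=x_i+\xi_i^{(a)}$, where $x_i=\sqrt{tM}\beta_i$. The noise vectors are independent and centered, with covariance at most $\rho I$ and $\E\|\xi_i^{(a)}\|^2\le M$. Put
\[
R=\frac1N\sum_{i\in V}\|(I-\Pi)x_i\|^2,\qquad \Xi=\frac1N\sum_{i\in V}(\|\Pi\xi_i^{(5)}\|-s)_+ .
\]
Given $\Pi$, the statistic $T_{res}$ has mean $R$ and variance at most $(2\rho R+\rho M)/N$. The projected noise has second moment at most $K\rho$, so $\E\Xi\le K\rho/s$. Apply Chebyshev's inequality, Markov's inequality and Lemma \ref{lem:T}. With probability at least $1-\alpha/2$,
\begin{equation}
|T_{res}-R|\le\frac R2+C\sqrt{\frac MN},\qquad \sup_\mu|T(\mu)-\E[T(\mu)\mid\Pi]|\le\frac C{\sqrt N},\qquad \Xi\le\frac Cs .
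\label{good}
\end{equation}

\emph{Level.} Under $\Hn(K)$ the $x_i$ take at most $K$ values. Take their projections as centers. On (\ref{good}) we then have $T(\mu)\le C/\sqrt N$ and $T_{out}(\mu)\le\Xi\le C/s$. By Markov's inequality it remains to prove $\E R\le C\sqrt{M/N}$.

We may assume $M>K$. Let $\Pi^*$ be a projection of rank $K$ whose range contains all $x_i$. Let $Z_i$ be the symmetric part of $\xi_i^{(1)}\xi_i^{(2)\top}$. By the choice of $\Pi$, we have $\sum_i\langle Y_i^{(1)},(\Pi-\Pi^*)Y_i^{(2)}\rangle\ge0$. Expand this and use $(\Pi-\Pi^*)x_i=-(I-\Pi)x_i$ to get
\[
R\le-\frac1N\sum_{i\in V}\langle(I-\Pi)x_i,\xi_i^{(1)}+\xi_i^{(2)}\rangle+\frac{2K}N\Big\|\sum_iZ_i\Big\| .
\]
Let $V_q$ be the nonempty intersections of $V$ with the communities. Since $x_i$ is constant on $V_q$, the first term is at most $\sqrt{RU}$, where
\[
U=\frac1N\sum_q\frac1{|V_q|}\Big\|\sum_{i\in V_q}(\xi_i^{(1)}+\xi_i^{(2)})\Big\|^2,\qquad \E U\le\frac{2KM}N .
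\]
Hence $R\le U+4K\|\sum_iZ_i\|/N$.

We use the following inequality of \citet[Section 2]{bvh24}. Let $X$ be a sum of independent centered symmetric $M\times M$ matrices, each of norm at most $B$. Suppose $\|\E X^2\|\le\sigma^2$, and that the covariance matrix of the entries of $X$ has norm at most $v^2$. Then
\begin{equation}
\E\|X\|\le2\sigma+C\{(v\sigma)^{1/2}\log^{3/4}M+B^{1/3}\sigma^{2/3}\log^{2/3}M+B\log M\}.
\label{bvh}
\end{equation}
Symmetrize $\sum_iZ_i$ with random signs, which costs a factor 2. The bounded differences inequality gives $\Pr\{\|\xi_i^{(a)}\|>\sqrt M(1+x)\}\le e^{-x^2}$. So discarding the terms with $\|Z_i\|>B=CM\log N$ changes the expected norm by $O(1)$. For the remaining sum we may take $\sigma^2=\rho MN$ and $v^2=\rho^2N$. Because $M\le N/\log^6N$, every term in (\ref{bvh}) is $O(\sqrt{MN})$. Thus $\E R\le C\sqrt{M/N}$, and the level is at most $\alpha$ for large $C_0$.

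\emph{Power.} Suppose that (\ref{good}) holds and that the test accepts with centers $\mu$. Put $f_i=\min_k\|\Pi x_i-\mu_k\|$. Then $R\le C\sqrt{M/N}$. By Lemma \ref{lem:T} and the triangle inequality,
\[
\frac1N\sum_{i\in V}\min(1,f_i)^{2K}\le\frac C{\sqrt N},\qquad
\frac1N\sum_{i\in V}(f_i-2s)_+\le T_{out}(\mu)+\Xi\le\frac Cs .
\]
Now $f_i\le\min(1,f_i)+2s\,I(f_i>1)+(f_i-2s)_+$, and $s/\sqrt N\le1/s$. H\"older's inequality therefore gives $N^{-1}\sum_{i\in V}f_i\le C/s$. Since $\|\cdot\|_1\le\sqrt M\|\cdot\|$,
\[
\sqrt t\,\delta_K(V)\le\frac1N\sum_{i\in V}\min_k\|x_i-\mu_k\|\le\sqrt R+\frac Cs .
\]
As $t\ge D/(8J)$, acceptance on (\ref{good}) implies $\delta_K(V)\le Cr_N$.

It remains to see that $\delta_K(V)\ge c\delta_K$ whp when $\delta_K\ge r_N$. Nodes enter $V$ independently, each with probability at least some $p_0(K,\rho)>0$. If $D>8J$, then $Jt\le D/4$ and this probability is at least $1-e^{-D/16}$. So if $D\ge32\log N$, whp $V$ contains every node. Otherwise $N\delta_K\ge N^{3/4}/\sqrt{32\log N}$, and Lemma \ref{lem:dist}(i) applies.
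\end{proof}

\begin{proof}[Proof of (b)]
We use Lemma \ref{lem:red} with one community and $\pi^{(m)}=2DN/M$. Its error is $o(1)$ because $N/M\ge\log^6N$. Let $v=(1,-1,1,-1,\ldots)$, with last coordinate $0$ if $M$ is odd. Put
\[
w_i^{(m)}=2Db_{im},\qquad b_{im}=(1+\epsilon u_{im}v_m)/M,\qquad \epsilon\le1/2 .
\]
We consider two pairs of priors, each with independent rows.

In the first pair, $u_{im}=u_i$ is uniform on $[-1,1]$ under the alternative and follows the $K$-point quadrature under the null. Take $\epsilon=cD^{-1/2}N^{-1/(4K)}$ with $c$ small. By Lemma \ref{lem:mom} with $n=8D$, the tables are within total variation distance $\alpha/2$.

In the second pair, $u=0$ under the null. Under the alternative, $u_{i,2l-1}=u_{i,2l}$ is uniform on $[-1,1]$, independently over $l$. With $u'$ an independent copy of $u$, the tables satisfy
\[
1+\chi^2=\Big[\E\exp\Big\{\frac{16D\epsilon^2}M\sum_{l\le M/2}u_{1,2l}u'_{1,2l}\Big\}\Big]^N\le\exp(64ND^2\epsilon^4/M).
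\]
For $\epsilon=cD^{-1/2}(M/N)^{1/4}$ the distance is again at most $\alpha/2$.

Under both null priors $w$ has at most $K$ distinct rows, so $P(w)\in\Hn(K)$. Under all four priors, Hoeffding's inequality gives $\max_m|S^{(m)}/\pi^{(m)}-1|\le\epsilon N^{-1/4}$ whp. Since $\kappa_i^{(m)}=w_i^{(m)}\pi^{(m)}/S^{(m)}$, on this event $P(w)\in\mathcal P$ and $\max_i\|\beta_i-b_i\|_1=o(\epsilon)$.

Under either alternative, suppose $b_i$ lies in a given $\ell_1$ ball of radius $\epsilon/(32K)$. Then for at least half of the coordinates with $v_m\neq0$, the variable $u_{im}$ lies within $1/(8K)$ of a given value. By Markov's inequality this has probability at most $1/(4K)$. Lemma \ref{lem:dist}(ii) now gives $\delta_K\ge c\epsilon$ whp.

A test of level $\alpha$ has average power at most $3\alpha/2+o(1)$ under each alternative prior. So its power is at most $2\alpha$ at some $P(w)\in\mathcal P$ with $\delta_K\ge c\epsilon$. The larger of the two values of $\epsilon$ has order $r_N$.
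\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}[Proof of (a)]
Put $p=(2\rho+1)/(2\rho+2)$, so that $p\Lambda\ge1+1/(2\rho)$ under the alternative. Split the edges at random into three independent networks, with proportions $p$, $(1-p)/2$ and $(1-p)/2$. The first two produce $\hat z$. The third supplies the marks, and $V$ is the set of nodes with at least eight of them. Let $\gamma_i$ be the law of the mark $(m,\hat z_j)$ at node $i$, given $\hat z$. Under $\Hn(2)$ the $\gamma_i$ take at most two values. Lemma \ref{lem:T}, with $\sigma=1$ and conditionally on $\hat z$ and $V$, gives level $\alpha$ for large $C_0$.

For the power, condition on $z$. Whp the sums $\sum_iz_i$, $\sum_iz_i\theta_i^{(m)}$ and $\sum_iz_i\theta_i^{(m)}\theta_i^{(m')}$ are all at most $N^{2/3}$ in absolute value, and we assume this. In particular $\kappa_i^{(m)}=d_m\theta_i^{(m)}(1+O(N^{-1/3}))$.

\emph{Step 1: centered steps.} Let $A^{(m)}$ be the adjacency matrices of the first network. Let $L=\lceil C_1\log N\rceil$ and $g_h=\min(h,L+1-h)^2$ for $1\le h\le L$. Since $\sum_h1/g_h$ is bounded, we can split the second network into $2L$ independent parts, two for each $h$, with proportions at least $c/g_h$. In each part, count the marks of layer $m$ held by node $u$ and rescale. This gives unbiased estimates $\hat k_u^{h,m}$ and $\tilde k_u^{h,m}$ of $\kappa_u^{(m)}$. They are all independent and have second moments at most $Cg_h$.

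Take a finite net of mesh $\nu$ in $[1/\rho,\rho]^M\times[-1,1]^M$. For a point $(d',\lambda')$ of the net, put
\[
B^h_{uv}=\sum_m\lambda'_m\Big\{A_{uv}^{(m)}-\frac{p\,\hat k_u^{h,m}\tilde k_v^{h,m}}{Nd'_m}\Big\},\qquad
W_{ij}=\sum_\omega\prod_{h=1}^LB^h_{\omega_{h-1}\omega_h} .
\]
The last sum is over sequences $\omega=(\omega_0,\ldots,\omega_L)$ of distinct nodes from $i$ to $j$. We analyze the point of the net nearest to $(d,\lambda)$. Write
\[
z_uz_vB_{uv}^h=\zeta_{uv}+\hat a^h_{uv}/N,\qquad \zeta_{uv}=z_uz_v\sum_m\lambda_m'(A^{(m)}_{uv}-\E A_{uv}^{(m)}).
\]
The $\zeta_{uv}$ are centered, independent over unordered pairs, and independent of the $\hat a^h$. Put $a_{uv}=\E\hat a_{uv}^h$ and $b_{uv}=N\E\zeta_{uv}^2$, extended to $u=v$ by the same formulas. For large $N$,
\[
a_{uv}=pH_{uv}+O(\nu),\qquad
b_{uv}=pH_{uv}+pz_uz_v\sum_md_m\lambda_m^3\theta_u^{(m)}\theta_v^{(m)}+O(\nu).
\]

Since $1<\Lambda\le\rho^2\sum_md_m\lambda_m^2$, the entries of $H$ lie between two positive constants. For small $\nu$ so do those of the symmetric matrix $a$. The Perron eigenvalue of $a/N$ is $\bar a=p\Lambda+O(\nu)$, and its Perron vector has comparable entries. The Perron vector $\psi$ of $H$, scaled to have mean one, also has comparable entries. It is a combination of the $\theta^{(m)}$ with bounded coefficients. Our assumption on $z$ thus gives $(b/N)\psi\le\bar b\psi$ entrywise, with $\bar b=p\Lambda+O(\nu)$. It follows that for all $k\ge1$,
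\begin{equation}
c\,\bar a^k/N\le\{(a/N)^k\}_{uv}\le C\bar a^k/N,\qquad \{(b/N)^k\}_{uv}\le C\bar b^k/N .
\label{powers}
\end{equation}
Choose $\nu$ so that $\tau=\bar b/\bar a^2\le1-c$, and then $C_1$ so that $\tau^L\le1/N$.

\emph{Step 2: moments of $W$.} Fix a layer $m$ with $|\lambda_m|\ge c$, which exists because $\Lambda>1$. Put $x_i=\theta_i^{(m)}z_i$. We claim that
\begin{equation}
\E\,x^\top Wx\ge cN\bar a^L,\qquad \mathrm{Var}(x^\top Wx)=o(N^2\bar a^{2L}),\qquad \E W_{ij}^2\le C\bar a^{2L}/N^2 .
\label{moments}
\end{equation}
Let $X_\omega=\prod_h(\zeta_{\omega_{h-1}\omega_h}+\hat a^h_{\omega_{h-1}\omega_h}/N)$, so that $z_iz_jW_{ij}=\sum_\omega X_\omega$. Its mean is $\prod_h(a_{\omega_{h-1}\omega_h}/N)$. By (\ref{powers}), these products sum to at least $cN\bar a^L$ over all sequences, and to at most $CL^2\bar a^L$ over sequences with a repeated node. This gives the first claim.

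For two sequences, expand $\E X_\omega X_{\omega'}$ according to the edges at which $\zeta$ is chosen. Only terms in which both sequences choose the same set $S$ of common edges survive. Define the \emph{pieces} of $(\omega,\omega',S)$ to be the connected components of $S$, together with the single nodes $\omega_h=\omega_h'$ not touched by $S$. The pieces are disjoint, and each is a subpath of both sequences.

The term of $S$ is $\prod_{e\in S}(b_e/N)$ times the expected product of the remaining factors $\hat a^h/N$. This expectation factorizes over $h$. We have $\E\hat a^h_{uv}\hat a^h_{u'v'}=a_{uv}a_{u'v'}$ when $u\ne u'$ and $v\ne v'$, and in general
\[
|\E\hat a^h_{uv}\hat a^h_{u'v'}|\le a_{uv}a_{u'v'}(Cg_h)^{I(u=u')+I(v=v')} .
\]
An extra factor $Cg_h$ can therefore arise only at the step of $\omega$ just before or just after a piece. The term is bounded in absolute value by the product of these extra factors, of $b_e/N$ over $S$, and of $a_e/N$ over the other edges of each sequence. If there are no pieces, it equals $\E X_\omega\E X_{\omega'}$.

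We sum these nonnegative bounds as follows. First fix the length of each piece, its positions in the two sequences and its relative orientation. There are at most $CL^3$ choices per piece, and its extra factors are at most $CL^4$. Then sum over the nodes without requiring them to be distinct. By (\ref{powers}):
\begin{itemize}
\item a gap of $k\ge1$ edges between two pieces contributes at most $C\bar a^k/N$;
\item a stretch of $k\ge0$ edges from a piece to a free endpoint contributes at most $C\bar a^k$;
\item a piece of $k\ge0$ edges contributes at most $CN\bar b^k$, or $C\bar b^k$ if one end is fixed.
\end{itemize}

For the variance the endpoints are free, and only configurations with $r\ge1$ pieces contribute. They have $2(r-1)$ gaps. Since $\tau<1$, the variance is at most $CN^2\bar a^{2L}\sum_{r\ge1}(CL^7/N)^r$. This gives the second claim.

For $\E W_{ij}^2$, both $i$ and $j$ belong to pieces. If they belong to the same piece, it is the whole path, and the contribution is at most $C\bar b^L/N\le C\bar a^{2L}/N^2$. Otherwise let their pieces have $k$ and $k'$ edges. The extra factors of these two pieces are at most $C(k+1)^2$ and $C(k'+1)^2$, by the choice of $g_h$. With $r\ge0$ further pieces there are $2(r+1)$ gaps. The total is at most
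\[
\frac{C\bar a^{2L}}{N^2}\sum_{k,k'\ge0}(k+1)^2(k'+1)^2\tau^{k+k'}\sum_{r\ge0}\Big(\frac{CL^7}N\Big)^r\le\frac{C\bar a^{2L}}{N^2}.
\]
This proves (\ref{moments}).

\emph{Step 3: the pilot labeling.} Let $\bar W=(W+W^\top)/(2\|W\|_F)$. By (\ref{moments}) and the inequalities of Chebyshev and Markov, $x^\top\bar Wx\ge c_1\|x\|^2$ with probability at least $1-\alpha/3$, for a constant $c_1>0$. At most $4/c_1^2$ eigenvalues of $\bar W$ exceed $c_1/2$. The projection of $x$ on their eigenspaces has squared norm at least $c_1\|x\|^2/2$. So one of the top $\lceil4/c_1^2\rceil$ eigenvectors $f$, scaled to have $\|f\|^2=N$, satisfies $|\langle f,x\rangle|\ge cN$.

Clip the entries of $f$ to $[-1/\eta,1/\eta]$ and round them to multiples of $\eta$. This changes $\langle f,x\rangle$ by at most $2\eta\rho N$, which is harmless for a small constant $\eta$. Define $\hat z_i$ to be the list of the rounded $i$th entries of all these eigenvectors, for all points of the net. The number of classes is bounded, and $\hat z$ does not use the unknown parameters. For a class $l$, put
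\[
n_l=\frac1N\sum_{j:\hat z_j=l}\theta_j^{(m)},\qquad t_l=\frac1N\sum_{j:\hat z_j=l}\theta_j^{(m)}z_j .
\]
The rounded $f$ is bounded and constant on classes, so $\sum_l|t_l|\ge c$.

\emph{Step 4: power.} Put $\phi_l=\mathrm{sign}(t_l)-\sum_{l'}n_{l'}\,\mathrm{sign}(t_{l'})$. Since $\sum_ln_l=1$ and $\sum_lt_l=o(1)$, we have $\sum_l\phi_ln_l=0$ and $\sum_l\phi_lt_l\ge c$. Also $\gamma_i(m,l)=d_m\theta_i^{(m)}(n_l+\lambda_mz_it_l)/\kappa_i$. Hence $\sum_l\phi_l\gamma_i(m,l)$ has the sign of $\lambda_mz_i$ and absolute value at least $c$. Consequently, for a constant $c_2>0$,
\[
\|\gamma_i-\gamma_j\|\ge c_2\quad\text{whenever } z_i\ne z_j .
\]

Call a center \emph{near} a community if it is at distance less than $c_2/2$ from $\gamma_i$ for some node $i$ in it. No center is near both communities. Whp each community has at least $cN$ nodes in $V$. If some community has no near center, Lemma \ref{lem:T} gives $\E T(\mu)\ge c$, where the expectation is conditional on $z$, $\hat z$ and $V$.

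Otherwise we may suppose that $\mu_2$ is near $\{z_i=-1\}$, and so not near $\{z_i=1\}$. Put $V_+=\{i\in V:z_i=1\}$. Then
\[
\E T(\mu)\ge\frac cN\sum_{i\in V_+}\min(1,\|\gamma_i-\mu_1\|)^2 .
\]
Here $\mu_1$ is near $\{z_i=1\}$, so these distances are bounded. Summing $\gamma_i$ over the classes gives the profile of node $i$, which is $\bar\beta_i+O(N^{-1/3})$. By the Cauchy-Schwarz inequality, $\E T(\mu)\ge c\{\delta_1(V_+)-CN^{-1/3}\}_+^2$. Apply Lemma \ref{lem:dist}(i) first to the random set $\{z_i=1\}$ and then to $V_+$. This gives $\delta_1(V_+)\ge c\delta_1$ whp.

In both cases $\inf_\mu\E T(\mu)\ge c\delta_1^2$. By Lemma \ref{lem:T}, if $\delta_1\ge CN^{-1/4}$ with $C$ large, the test then rejects with conditional probability at least $1-\alpha/3$. The power is therefore at least $1-2\alpha/3-o(1)$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $\E_{\theta,\lambda}$ for expectation under (\ref{two}), averaged over $z$. Let $\mathcal L$ be the likelihood ratio of this law to the law with $\lambda=0$. For independent labelings $z$ and $z'$, the products $\sigma_i=z_iz_i'$ are independent uniform signs. The Poisson likelihood gives
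\[
\E_{\theta,0}\mathcal L^2=\E\exp\{\sigma^\top H\sigma/(2N)\}=\E\exp\langle\sigma,g\rangle\le\E\exp(\|g\|^2/2)\le(1-\Lambda)^{-M/2},
\]
where $g$ is an independent centered Gaussian vector with covariance $H/N$. By the Cauchy-Schwarz inequality, every test $\varphi$ satisfies
\begin{equation}
\E_{\theta,\lambda}\varphi\le(1-\Lambda)^{-M/4}(\E_{\theta,0}\varphi)^{1/2}.
\label{contig}
\end{equation}
If $\delta_2=0$, then $d_m\theta_i^{(m)}=s_i\mu_{q_i,m}$ for some scalars $s_i$ and labels $q_i\in\{1,2\}$. The model with $\lambda=0$ then lies in $\Hn(2)$, so $\E_{\theta,0}\varphi\le\alpha$.
\end{proof}

\begin{proof}[Proof of (c)]
Choose $v$ with $\sum_md_mv_m=0$ and $\max_m|v_m|=1$. Let the $u_i$ be independent and uniform on $[-1,1]$, with average $\bar u$. Put
\[
w_i^{(m)}=d_m(1+\epsilon u_iv_m),\qquad \theta_i^{(m)}=\frac{1+\epsilon u_iv_m}{1+\epsilon\bar uv_m},\qquad \epsilon=C\epsilon_N .
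\]
Then $\Lambda\to\Lambda_0$. By Lemma \ref{lem:dist}(ii), $\delta_1\ge\delta_2\ge\epsilon_N$ whp if $C$ is large.

For the first claim, condition on a labeling with $|\sum_iz_i|\le N^{2/3}$. The expected edge counts within and between communities differ from those for $\theta\equiv1$ by factors $1+O_p(\epsilon/\sqrt N)$. Replacing them by the latter, while keeping the distribution of the ends in each community, changes the law by $O_p(\epsilon)$ in total variation. The resulting model has the form $P(w)$. Apply Lemmas \ref{lem:red} and \ref{lem:mom} with $K=1$. Since $N\epsilon^4\to0$, the average of this model over $u$ is within $o(1)$ of the model with $\theta\equiv1$, which lies in $\Hn(2)$. The average power is thus at most $\alpha+o(1)$.

For the second claim, the model with $\lambda=0$ is $P(w)$ with one community and $\pi^{(m)}=Nd_m$. Apply Lemmas \ref{lem:red} and \ref{lem:mom} with $K=2$. Since $N\epsilon^8\to0$, its average over $u$ is within $o(1)$ of a mixture of models in $\Hn(2)$. So $\E_{\theta,0}\varphi\le\alpha+o(1)$ for some $\theta$ with $\delta_2\ge\epsilon_N$. Now use (\ref{contig}).
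\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}[Proof of (a)]
Parameterize the simplex by angles $\phi\in[0,\pi]^{M-1}$:
\[
b_m=\cos^2(\phi_m/2)\prod_{j<m}\sin^2(\phi_j/2)\quad(m<M),\qquad b_M=\prod_{j<M}\sin^2(\phi_j/2).
\]
Let $n\le4\rho D$, and let $f(\phi)$ be the probability of a given event for independent counts $Poisson(nb_m)$. Summing the Poisson probabilities shows that $f$ is entire, even and $2\pi$-periodic in each angle, with $|f|\le\exp\{n(\sum_m|b_m|-1)\}$. If one angle has imaginary part $\pm y$ and the others are real, then $\sum_m|b_m|\le\cosh y$. Take $y=\log(1+\ell/D)=(\log N)/\ell$. Then
\[
n(\cosh y-1)\le2\rho\ell\,\frac{\ell/D}{1+\ell/D}\le2\rho\ell y=2\rho\log N .
\]
Shifting the contour in one angle bounds the Fourier coefficient of $f$ at $k\in\mathbb Z^{M-1}$ by $N^{2\rho-\|k\|_\infty/\ell}$. Take $t=\lceil C\ell\rceil$ with $C$ large. Since $1\le\ell\le N$, the coefficients with $\|k\|_\infty>t$ have total absolute value at most $N^{-2}$. So $f$ is uniformly within $N^{-2}$ of the span of the $(t+1)^{M-1}$ functions $\prod_j\cos(k_j\phi_j)$, $0\le k_j\le t$.

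By Carath\'eodory's theorem, there is a distribution $G_q'$ with at most $(t+1)^{M-1}$ atoms that gives all these functions the same integrals as $G_q$. It has the same mean as $G_q$, because each $b_m$ lies in their span. Replacing $G$ by $G'$ changes the law of each row of the table in Lemma \ref{lem:red} by at most $2N^{-2}$ in total variation. It therefore changes the law of the table by at most $2/N$.

Under both $G$ and $G'$, the mean $\E S_q^{(m)}$ has order $ND$, and Chebyshev's inequality gives
\begin{equation}
S_q^{(m)}/\E S_q^{(m)}=1+O_p(N^{-1/2}),\qquad\text{so}\qquad \kappa_i^{(m)}=s_ib_{im}\{1+O_p(N^{-1/2})\}
\label{norm}
\end{equation}
uniformly in $i$. By Lemma \ref{lem:red}, $\mathbb P_G$ and $\mathbb P_{G'}$ are within $o(1)$ in total variation. Under $G'$ the pair $(z_i,b_i)$ takes at most $K_0(t+1)^{M-1}$ values. With these values as communities and the $s_i$ as degree parameters, the model has shared degrees. By (\ref{norm}) it lies in $\Hn'(K)$ whp.
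\end{proof}

\begin{proof}[Proof of (b)]
Put $R=\rho D$, and consider any model with $\max_i\kappa_i\le2R$. The layer counts of the marks at node $i$ are independent Poisson variables with mean vector $x_i=(\kappa_i^{(m)}/2)_m\in[0,R]^M$. For centers $\mu$ in the simplex, define
\[
f_\mu(x)=\min\Big\{1,\ \frac1R\min_k\Big\|x-\mu_k\sum_mx_m\Big\|_1\Big\},\qquad \Phi=\inf_\mu\frac1N\sum_if_\mu(x_i).
\]
Under $\Hn'(K)$ we have $\Phi=0$. Under $\mathbb P_G$, each $b_i$ falls in a given ball of radius $r$ with probability at most $Cr^{M-1}$. Also $K\le\sqrt N$. By Lemma \ref{lem:dist}(ii) and (\ref{norm}), whp $\max_i\kappa_i\le2R$ and $\Phi\ge cK^{-1/(M-1)}$. It therefore suffices to estimate $\Phi$ whp within $C/\ell$, with $C$ independent of $K$.

Each $f_\mu$ is bounded by 1 and has Lipschitz constant at most $C/R$. By Jackson's theorem, on $[-2R,2R]^M$ it is within $C/t$ of a polynomial of degree at most $t$ in each variable. This polynomial is bounded, so it has bounded coefficients in the basis $\prod_mp_{k_m}(x_m)$, where $p_k(x)=\cos(k\arccos(x/2R))$ and $0\le k_m\le t$.

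For $x\in[0,R]$ and $1\le j\le t$, we have $|p_k|\le e^{Cj}$ on the circle of radius $jR/(2t)$ about $x$. Cauchy's estimate gives $|p_k^{(j)}(x)|\le(Ct/R)^j$. Let $\hat p_k(X)$ be the unbiased estimator of $p_k(x)$ from $X\sim Poisson(x)$, obtained by replacing powers with falling factorials. Its expansion in Charlier polynomials gives
\[
\E\hat p_k(X)^2=\sum_{j\le t}\frac{x^jp_k^{(j)}(x)^2}{j!}\le\sum_{j\le t}\frac{t^j}{j!}\Big(\frac{Ct}D\Big)^j\le\Big(1+\frac tD\Big)^{C't},
\]
where we used $t^j/j!\le e^j\binom tj$ and Bernoulli's inequality.

Take $t=\lfloor c_0\ell\rfloor$ with $c_0$ small. By the definition of $\ell$, the product estimator of each basis function has second moment at most $N^{1/2}$. Its average over the nodes has standard deviation at most $N^{-1/4}$. We can thus estimate $N^{-1}\sum_if_\mu(x_i)$ for all $\mu$ simultaneously, with error at most $C/t+O_p(t^MN^{-1/4})$. Since $\ell\le C(\log N+\sqrt{D\log N})$ and $D\le N^{1/(4M)}$, the second term is $o_p(1/\ell)$. Taking the infimum over $\mu$ gives the required estimate of $\Phi$.
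\end{proof}

\end{document}
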